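\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A Short Convergence Proof for Cooperative Multi-Agent
Reinforcement Learning with Partial Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the learning rate that Zhang and
Zavlanos obtained for distributed zeroth-order policy optimization. One
argument covers their method both with and without value tracking. The
original analysis follows the errors in the agents' estimates of the team
reward, which under tracking calls for an induction on three coupled
quantities. We observe instead that each update is a fixed linear filter
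of the local reward residuals. The first coefficient of the filter
determines the mean of the update exactly, and the total weight of the
filter controls its second moment. The resulting theorem asks for fewer
consensus steps, allows local policies of different dimensions, and needs
no extra communication in the first episode. We also show by example that
two hypotheses used implicitly in the original analysis of value tracking
cannot be omitted.
\end{abstract}

\begin{IEEEkeywords}
Multi-Agent Reinforcement Learning, Zeroth-Order Optimization, Residual
Feedback, Consensus
\end{IEEEkeywords}

\section{Introduction}
In cooperative Multi-Agent Reinforcement Learning (MARL), a team seeks
local policies that maximize the average of its members' accumulated
rewards. An agent that sees only part of the state cannot evaluate a
global Critic. It can still estimate its own block of the policy gradient,
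by perturbing its policy at random and correlating the perturbation with
the team reward. Zhang and Zavlanos \cite{ZZ} designed a method of this
kind in which the team reward is estimated by finitely many consensus
steps, optionally combined with value tracking. Their main result is that,
over $K$ episodes, the mean squared gradient of the smoothed objective is
at most $\mathcal{O}(d^{1.5}\epsilon_J^{-1.5}K^{-0.5})+\epsilon/2$. Here
$d$ is the number of policy parameters, $\epsilon_J$ is the smoothing
error, and $\epsilon$ is the target accuracy. The result is stated without
tracking in \cite[Thm.~3.2]{ZZ} and with tracking in \cite[Thm.~3.5]{ZZ}.

The difficulty in their proof is a feedback loop. Consensus errors perturb
the policy updates, and the updates move the values being tracked, which
creates new consensus errors. The analysis in \cite{ZZ} closes this loop
with six lemmas and a simultaneous induction on the second moment of a
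centralized estimator and two moments of the consensus error.

In this paper, we show that the tracking error need not be estimated at
all. Everything an agent remembers from earlier episodes is independent of
its current perturbation, so it drops out of the mean update. The bias is
therefore an explicit function of the current policy. What remains is a
single scalar inequality for the sum of the squared updates.

{\bf Related work:} The residual-feedback estimator is due to \cite{ZZJZ},
as is the idea, which we retain from there and from \cite{ZZ}, of bounding
its second moment by a small multiple of earlier second moments. Consensus
estimates of the team cost were used for zeroth-order linear quadratic
control in \cite{LTZL}, and a two-point method with delayed information is
analyzed in \cite{TRL}. Two later analyses are close to ours. Jing et al.\
\cite{Jing} use the blockwise Gaussian gradient formula to give a short
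proof of a similar rate, but their algorithm involves no consensus,
residual feedback or tracking. Wang et al.\ \cite{Wang} bound
consensus-weighted residuals one agent at a time, for noiseless strongly
convex costs and a queue-based protocol. Our inequality~\eqref{eq:D} is a
noisy counterpart of their Lemma~2. Neither work proves the theorems of
\cite{ZZ}, for which we know of no proof besides the original.

Our other tools are classical. The Gaussian gradient formula appears in
\cite{NS}, and the dimension-free smoothness constant in \cite{DBW}. That
a baseline creates no bias goes back to \cite{Wil}. Value tracking is a
form of dynamic average consensus \cite{ZM}, which is commonly viewed as a
linear filter \cite{Kia}. The last step of the proof is the telescoping
argument of \cite{GL}, in its form for biased gradients \cite{AS}. We
prove every fact that we use.

{\bf Contributions:} We derive both theorems of \cite{ZZ}, for the same
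algorithm, stepsize and exploration parameter, from one bias formula and
one second-moment bound. We keep the benefit of residual feedback: the
variance term involves the evaluation noise and not the range of the
rewards. We also remove several conditions that enter the original proofs,
namely equal policy dimensions, Lipschitz continuity of the noisy samples,
and additional consensus steps in the first episode. One qualification is
needed. The proof of \cite[Thm.~3.5]{ZZ} applies the Lipschitz bound to
every local objective and takes the global objective to be bounded above,
although the statement lists neither condition. We state both, and show
that the assertion is false if either is dropped.

Section~\ref{sec:pre} sets up the problem and Section~\ref{sec:alg}
presents the algorithm and the results. Section~\ref{sec:ex} contains the
examples and Section~\ref{sec:con} concludes. The proofs are in the
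Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}
There are $N$ agents. Agent $i$ maps its local observations to actions
through a policy with $d_i\ge1$ parameters. These form the $i$th block of
the joint parameter $\theta\in\R^d$, so that $d=\sum_i d_i\ge N$. An
episode run at $\theta$, with randomness $\xi$, reveals to agent $i$ its
accumulated reward $J_i(\theta,\xi)$. With
$J_i(\theta)=\E_\xi[J_i(\theta,\xi)]$, the problem is
\[
\max_{\theta\in\R^d}\ J(\theta):=\frac1N\sum_{i=1}^N J_i(\theta).
\]
No further structure of the underlying decision process is needed. All
functions are assumed measurable.

\begin{asmp}\label{as:lip}
The objective $J$ is $L_0$-Lipschitz and bounded above.
\end{asmp}

\begin{asmp}\label{as:var}
For all $i$ and $\theta$, the variance of $J_i(\theta,\xi)$ is at most
$\sigma^2$.
\end{asmp}

\begin{asmp}\label{as:W}
The weight matrix $W$ of the communication graph is nonnegative and doubly
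stochastic.
\end{asmp}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm,
$\|\cdot\|_\infty$ for the maximum absolute row sum of a matrix, and
$\nabla_i$ for the $i$th block of the gradient. Set $P=\frac1N\one\one^T$
and $\rho_W=\|W-P\|$. For $\delta>0$, the Gaussian smoothing of a function
$f$ is $f_\delta(\theta)=\E[f(\theta+\delta u)]$, where
$u\sim\mathcal N(0,I_d)$.

\begin{lemma}\label{lem:smooth}
{\bf (Gaussian Smoothing)} If $f$ is bounded or Lipschitz, then
\begin{equation}\label{eq:stein}
\nabla f_\delta(\theta)=\E[f(\theta+\delta u)\,u]/\delta .
\end{equation}
(i) If $|f-c|\le M$ for a constant $c$, then
$\|\nabla f_\delta\|\le M/\delta$.

\noindent
(ii) If $f$ is $L_0$-Lipschitz, then $|f_\delta-f|\le L_0\delta\sqrt d$,
$\|\nabla f_\delta\|\le L_0$, and $\nabla f_\delta$ is
$(L_0/\delta)$-Lipschitz.
\end{lemma}

As in \cite{ZZ}, the aim is to have $|J_\delta-J|\le\epsilon_J$ and
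$\E\|\nabla J_\delta(\theta)\|^2\le\epsilon$. By part (ii), the choice
$\delta=\epsilon_J/(\sqrt dL_0)$ meets the first requirement.

\section{Algorithm and Theoretical Analysis}
\label{sec:alg}
We first recall \cite[Algorithm~1]{ZZ} in vector form. Performing $N_c$
consensus steps amounts to multiplying by $A=W^{N_c}$. Below, all the
directions $u_k$ and noises $\xi_k$ are mutually independent, and a
subscript $i$ selects the entry or block of agent $i$.

\medskip\noindent
{\bf Algorithm 1.} Fix $\theta_0$ and let $y_{-1}=\mu_{-1}=0\in\R^N$. In
episode $k=0,1,\dots$, the agents proceed as follows.
\begin{enumerate}
\item Draw $u_k\sim\mathcal N(0,I_d)$, observe
$y_{i,k}=J_i(\theta_k+\delta u_k,\xi_k)$, and form the residuals
$r_k=y_k-y_{k-1}$.
\item Compute $\mu_k=Ay_k$ without value tracking, or
$\mu_k=A(\mu_{k-1}+r_k)$ with value tracking.
\item Set $\theta_{k+1}=\theta_k+\alpha g_k$, where
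\[
g_{i,k}=z_{i,k}\,u_{i,k}/\delta,\qquad z_k=\mu_k-\mu_{k-1}.
\]
\end{enumerate}

Throughout this section, Assumptions~\ref{as:lip}--\ref{as:W} hold and we
are in one of two cases. Each case defines constants $\Lambda$ and $V$.
\begin{itemize}
\item[(a)] Every sample $J_i(\theta,\xi)$ lies in $[J_l,J_u]$, and
tracking is off. Let $\Lambda=(J_u-J_l)/\delta$ and $V=|J(\theta_0)|$.
\item[(b)] Every $J_i(\theta)$ is $L_0$-Lipschitz, and tracking is on or
off. Let $\Lambda=3L_0$ and $V=\max_i|J_i(\theta_0)|$.
\end{itemize}

\subsection{Bias and Second Moment of the Policy Gradient Estimator}
Let $B=A-P$ and $\beta=\sqrt N\rho_W^{N_c}$. The identities $WP=PW=P^2=P$
give $\|B\|\le\rho_W^{N_c}$, and hence $\|B\|_\infty\le\beta$. They also
give $A^m=P+B^m$ for $m\ge1$.

Without tracking, $z_k=Ar_k$. With tracking,
$\mu_k=\sum_{m=0}^kA^{m+1}r_{k-m}$. Thus both variants satisfy
\begin{equation}\label{eq:filter}
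z_k=\sum_{m=0}^kH_m\,r_{k-m},\qquad H_0=A,
\end{equation}
where, for $m\ge1$, $H_m=0$ without tracking and
$H_m=A^{m+1}-A^m=(A-I)B^m$ with tracking. The next two lemmas are both
read off from \eqref{eq:filter}. We write $\E_k$ for the expectation over
$(u_k,\xi_k)$ with the earlier episodes held fixed.

\begin{lemma}\label{lem:bias}
{\bf (Bias)} For all $i$ and $k$,
\begin{equation}\label{eq:mean}
\E_k[g_{i,k}]=\sum_{j=1}^NA_{ij}\nabla_iJ_{j,\delta}(\theta_k).
\end{equation}
Consequently, $b_k:=\E_k[g_k]-\nabla J_\delta(\theta_k)$ satisfies
$\|b_k\|\le\beta\Lambda$.
\end{lemma}

In words, agent $i$ ascends an average of the smoothed local objectives
whose weights are $A_{ij}$ instead of $1/N$. Neither the noise nor the
past estimates appear in \eqref{eq:mean}.

\begin{lemma}\label{lem:moment}
{\bf (Second Moment)} Let $s^2=\sigma^2+3dL_0^2\delta^2$. If
$\beta\Lambda\le L_0$ and $4\sqrt dL_0\alpha\le\delta$, then
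\[
S:=\sum_{k=0}^{K-1}\E\|g_k\|^2\le\frac{48d}{\delta^2}\,(2Ks^2+V^2).
\]
\end{lemma}

\subsection{Learning Rate with and without Value Tracking}
Inserting the two lemmas into the usual ascent inequality yields the main
result.

\begin{theorem}\label{thm:main}
{\bf (Learning Rate of Algorithm 1)} Suppose that
Assumptions~\ref{as:lip}--\ref{as:W} hold, together with (a) or (b). Given
$\epsilon,\epsilon_J>0$ and $K\ge1$, choose
\[
\delta=\frac{\epsilon_J}{\sqrt dL_0},\qquad
\alpha=\frac{\epsilon_J^{1.5}}{4d^{1.5}L_0^2\sqrt K},
\]
and any $N_c$ such that
\begin{equation}\label{eq:Nc}
\rho_W^{2N_c}\le\frac{\epsilon}{2N\Lambda^2}.
\end{equation}
Then, with $\Delta=\sup J_\delta-J_\delta(\theta_0)$,
\begin{multline}\label{eq:rate}
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J_\delta(\theta_k)\|^2
\le\frac\epsilon2+\frac{L_0^2}{\epsilon_J^{1.5}\sqrt K}
\Big(8d^{1.5}\Delta\\
+24d\sigma^2+72d\epsilon_J^2+\frac{12dV^2}{K}\Big).
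\end{multline}
\end{theorem}

The right side of \eqref{eq:rate} is
$\mathcal O(d^{1.5}\epsilon_J^{-1.5}K^{-0.5})+\epsilon/2$ in the sense of
\cite{ZZ}, where $\epsilon_J$ is bounded and the constant depends on
$L_0$, $\sigma$ and the initial data. To recover the two theorems of
\cite{ZZ}, it remains to compare the conditions on $N_c$.

The hypotheses of \cite[Thm.~3.2]{ZZ} are those of case (a), in which $J$
is automatically bounded above. Its condition on $N_c$ reads
\[
\rho_W^{2N_c}\le\frac{\epsilon\,\epsilon_J^2}{2d^3L_0^2(J_u-J_l)^2}
=\frac{\epsilon}{2d^2\Lambda^2},
\]
which implies \eqref{eq:Nc} because $N\le d$.

The setting of \cite[Thm.~3.5]{ZZ} is case (b) with tracking. That theorem
requires $\rho_W^{2N_c}\le1/8$ and
\begin{equation}\label{eq:old}
\rho_W^{2N_c}\le
\frac{\epsilon/4}
{G^2\epsilon_J+32d(d+4)^2L_0^2+16d^3L_0^2\sigma^2/\epsilon_J^2},
\end{equation}
where $G^2$ is a second-moment bound for the centralized estimator. The
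right side of \eqref{eq:old} is at most $\epsilon/(18NL_0^2)$, so
\eqref{eq:Nc} holds again.

The explicit estimate in the appendix of \cite{ZZ} has the terms
$8d^{1.5}\Delta$, $8d^{1.5}\sigma^2$ and $16(d+4)^2\epsilon_J^2/d$ in
place of the first three terms in parentheses in \eqref{eq:rate}. Our
first term is identical, our second is of lower order in $d$, and our
third is of the same order. In both estimates, the size of the initial
rewards enters only at order $K^{-1.5}$.

\begin{rem}
In case (b), condition \eqref{eq:Nc} does not involve $d$, $\sigma$ or
$\epsilon_J$, and it is the same with and without tracking. As far as
these guarantees are concerned, the saving in consensus steps therefore
comes from the Lipschitz continuity of the local objectives. Tracking
changes the distribution of an update, but by \eqref{eq:mean} it does not
change its conditional mean.
\end{rem}

\section{Examples}
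\label{sec:ex}
In this section, we show that the two hypotheses left implicit in
\cite[Thm.~3.5]{ZZ} are needed. The examples play no role in the proof of
Theorem~\ref{thm:main}.

First, $J$ must be bounded above. If all the $J_i$ equal one linear
function of slope $L_0$, then $\|\nabla J_\delta\|=L_0$ everywhere, and
the conclusion fails for $\epsilon<2L_0^2$.

Second, it is not enough that the average $J$ be $L_0$-Lipschitz. Take two
agents with scalar parameters, write $\theta=(x,x')$, and let
\[
J(\theta)=\sin x,\qquad
W=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad\theta_0=0,
\]
with $\sigma=0$ and $L_0=\epsilon_J=\epsilon=1$. The constant $G$ of
\cite{ZZ} is bounded in $K$ and does not depend on how $J$ is split
between the agents. We can thus fix $N_c\ge2$ satisfying \eqref{eq:old}
for all $K$, and then set
\[
q=2^{-N_c},\quad J_1=(1-1/q)J,\quad J_2=(1+1/q)J.
\]
Here $A^m=P+q^m(I-P)$, so the first entry of $A^mr_t$ is
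$(1-q^{m-1})\bar r_t$, where $\bar r_t\in[-2,2]$ is the mean of the
entries of $r_t$. With tracking, \eqref{eq:filter} gives
\[
z_{1,k}=(1-q)\sum_{m=1}^kq^{m-1}\bar r_{k-m}.
\]
This number lies in $[-2,2]$ and is independent of $u_k$. Hence the first
agent's parameter $x_k$ is a martingale, and
$\E[x_k^2]\le4K\alpha^2/\delta^2=1/16$ for $k\le K$. Since
$J_\delta=e^{-1/4}\sin x$ and $\cos^2x\ge1-x^2$,
\[
\E\|\nabla J_\delta(\theta_k)\|^2\ge\tfrac{15}{16}e^{-1/2}>0.56
\quad\text{for all }k\le K.
\]
This rules out a bound of the form $\mathcal O(K^{-0.5})+1/2$.

\section{Conclusion}
\label{sec:con}
In this paper, we proved both learning-rate theorems of \cite{ZZ} by
writing the policy update as a linear filter of the local residuals. The
mean of the update can then be computed exactly, and its second moment
obeys one scalar inequality. This replaces the coupled analysis of the
consensus errors and weakens the requirement on the number of consensus
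steps.

\appendices

\section{Proof of Lemma~\ref{lem:smooth}}
The function $f_\delta$ is the convolution of $f$ with a Gaussian density.
Since $f$ grows at most linearly, we may differentiate the density under
the integral, which gives \eqref{eq:stein}.

For (i), replace $f$ by $f-c$ on the right side of \eqref{eq:stein}, using
$\E[u]=0$. Every unit vector $v$ then satisfies
$|\langle v,\nabla f_\delta\rangle|\le M\,\E|\langle v,u\rangle|/\delta
\le M/\delta$.

For (ii), we have $|f_\delta-f|\le L_0\delta\,\E\|u\|\le L_0\delta\sqrt d$,
and $f_\delta$ is $L_0$-Lipschitz because it is an average of translates
of $f$. The last claim is (i) applied to $f(\cdot+h)-f$, which is bounded
by $L_0\|h\|$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:bias}}
By \eqref{eq:filter}, the vector $z_k-Ay_k$ is determined by the earlier
episodes. Since $\E_k[u_k]=0$, it contributes nothing to $\E_k[g_k]$.
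Averaging over $\xi_k$ and then applying \eqref{eq:stein} gives
$\E_k[y_{j,k}u_{i,k}]/\delta=\nabla_iJ_{j,\delta}(\theta_k)$, and
\eqref{eq:mean} follows.

The $i$th block of $b_k$ is therefore
$\sum_jB_{ij}\nabla_iJ_{j,\delta}(\theta_k)$. Each row of $B$ has
Euclidean norm at most $\rho_W^{N_c}$, and in both cases
$\|\nabla J_{j,\delta}\|\le\Lambda$ by Lemma~\ref{lem:smooth}. The
Cauchy--Schwarz inequality gives
\[
\|b_k\|^2\le\rho_W^{2N_c}\sum_{j}\sum_i
\|\nabla_iJ_{j,\delta}(\theta_k)\|^2\le\beta^2\Lambda^2 .
\]
\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:moment}}
Fix $i$ and $k$, and let $w=\|u_{i,k}\|^2/d_i$. Then $\E[w]=1$. Moreover,
$\E[\|u_t\|^2w]$ equals $d+2$ if $t=k$ and $d$ otherwise, so it is at most
$3d$. A bar will denote the average over the agents.

First, we bound a single residual. Let $(f,\hat f_t)$ stand for
$(J,\bar y_t)$ in case (a), and for any of the pairs $(J_j,y_{j,t})$ in
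case (b). Then $f$ is $L_0$-Lipschitz. As a function of $\xi_t$, the
sample $\hat f_t$ has mean $f(\theta_t+\delta u_t)$ and variance at most
$\sigma^2$; for $\bar y_t$ this follows from convexity of the square.
Hence $\nu_t=\hat f_t-f(\theta_t)$ satisfies
\[
\E[\nu_t^2w]\le\E\big[(\sigma^2+L_0^2\delta^2\|u_t\|^2)\,w\big]\le s^2.
\]
We have $\hat f_{-1}=0$ and $|\hat f_0|\le V+|\nu_0|$. For $1\le t\le k$,
\[
|\hat f_t-\hat f_{t-1}|\le L_0\alpha\|g_{t-1}\|+|\nu_t|+|\nu_{t-1}|,
\]
and $g_{t-1}$ is independent of $w$. Therefore
\begin{equation}\label{eq:D}
\E\big[(\hat f_t-\hat f_{t-1})^2w\big]\le D_t\qquad(0\le t\le k),
\end{equation}
where $D_0=3V^2+6s^2$ and $D_t=3L_0^2\alpha^2\E\|g_{t-1}\|^2+6s^2$ for
$t\ge1$.

Next, we pass from the residuals to $z_{i,k}$. In case (a),
$z_{i,k}=\bar r_k+(Br_k)_i$ and
$|(Br_k)_i|\le\beta(J_u-J_l)\le L_0\delta$. For $k=0$ this uses
$Br_0=B(y_0-J_l\one)$. Thus
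\begin{equation}\label{eq:za}
\E[z_{i,k}^2w]\le2D_k+2L_0^2\delta^2\le4D_k.
\end{equation}
In case (b), $\beta\le1/3$. Since $\|A\|_\infty=1$, the total weight of
the filter \eqref{eq:filter} is
\[
\sum_{m\ge0}\|H_m\|_\infty\le1+2\sum_{m\ge1}\beta^m\le2.
\]
By the Cauchy--Schwarz inequality,
$z_{i,k}^2\le2\sum_{m=0}^k\sum_j|(H_m)_{ij}|\,r_{j,k-m}^2$, so
\begin{equation}\label{eq:zb}
\E[z_{i,k}^2w]\le2\sum_{m=0}^k\|H_m\|_\infty D_{k-m}.
\end{equation}

Finally, $\E\|g_{i,k}\|^2=d_i\,\E[z_{i,k}^2w]/\delta^2$. The right sides
of \eqref{eq:za} and \eqref{eq:zb} involve only $g_0,\dots,g_{k-1}$, so
all these moments are finite. Summing over $i$ and over $k<K$ gives, in
both cases,
\[
S\le\frac{4d}{\delta^2}\sum_{t=0}^{K-1}D_t
\le\frac{12d}{\delta^2}\big(L_0^2\alpha^2S+2Ks^2+V^2\big).
\]
The coefficient of $S$ on the right is at most $3/4$. Moving that term to
the left proves the lemma. \hfill$\blacksquare$

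\section{Proof of Theorem~\ref{thm:main}}
The left side of \eqref{eq:rate} is at most $L_0^2$, and the right side
exceeds $L_0^2$ if $\epsilon>2L_0^2$ or $\epsilon_J>dK$. We may therefore
assume that $\epsilon\le2L_0^2$ and $\epsilon_J\le dK$. Then
\eqref{eq:Nc} gives $\beta\Lambda\le\sqrt{\epsilon/2}\le L_0$, and
$4\sqrt dL_0\alpha/\delta=\sqrt{\epsilon_J/(dK)}\le1$. Hence
Lemma~\ref{lem:moment} applies, with $s^2=\sigma^2+3\epsilon_J^2$, and
Lemma~\ref{lem:bias} gives $\|b_k\|^2\le\epsilon/2$.

Since $\nabla J_\delta$ is $(L_0/\delta)$-Lipschitz,
\[
J_\delta(\theta_{k+1})-J_\delta(\theta_k)\ge
\alpha\langle\nabla J_\delta(\theta_k),g_k\rangle
-\frac{L_0\alpha^2}{2\delta}\|g_k\|^2.
\]
The inequality $2\langle a,a+b\rangle\ge\|a\|^2-\|b\|^2$ shows that
\[
2\,\E_k\langle\nabla J_\delta(\theta_k),g_k\rangle
\ge\|\nabla J_\delta(\theta_k)\|^2-\epsilon/2.
\]
Taking expectations and summing over $k<K$, we obtain
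\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla J_\delta(\theta_k)\|^2
\le\frac\epsilon2+\frac{2\Delta}{\alpha K}+\frac{L_0\alpha S}{\delta K}.
\]
By Lemma~\ref{lem:moment} and the choice of $\alpha$ and $\delta$, the
last two terms add up to at most
\[
\frac{L_0^2}{\epsilon_J^{1.5}\sqrt K}
\Big(8d^{1.5}\Delta+12d\big(2s^2+V^2/K\big)\Big),
\]
which is \eqref{eq:rate}. \hfill$\blacksquare$

\end{document}
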